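\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite,tikz}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Ai}{Ai}

\begin{document}

\title{\bf A short proof of the Gaussian and Airy edge limits for products of rectangular complex Ginibre matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a product of independent complex Ginibre matrices with dimensions $N_0,\dots,N_M$, where $N_0$ is the smallest, and let $\Delta=\sum_j N_j^{-1}$. We give a short proof of two theorems of Gu: at the upper edge, the correlation functions of the logarithmic singular values have a Gaussian limit if $\Delta\to\infty$ and an Airy limit if $\Delta\to0$. The Gaussian limit reduces to one Fourier integral and a geometric series. The Airy limit is obtained on an explicit pentagon, on whose sides the integrand is controlled by elementary inequalities. No further condition on the dimensions is imposed. A misprint in the Airy scaling constant is corrected.
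\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}

A product of random matrices has two classical asymptotic regimes. When there are many factors of fixed size, it obeys laws of large numbers and central limit theorems, a subject that goes back to Bellman \cite{Bel54} and to Furstenberg and Kesten \cite{FK60}. When there are few factors of large size, one expects the edge statistics of a single random matrix, as described by Tracy and Widom \cite{TW94}. Complex Gaussian factors allow both regimes to be studied through one exact formula.

Let $M,N\ge1$ and $v_1,\dots,v_M\ge0$ be integers, put $v_0=0$ and $N_j=N+v_j$, and let
\begin{equation}
Y_M=X_M\cdots X_1 .
\end{equation}
Here $X_j$ has size $N_j\times N_{j-1}$, and all entries are independent standard complex Gaussian variables. The squared singular values of $Y_M$ are determinantal, by Akemann, Kieburg and Wei \cite{AKW13} for square factors and by Akemann, Ipsen and Kieburg \cite{AIK13} in general. Put
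\begin{equation}\label{defG}
G(s)=\frac1{\Gamma(s)}\prod_{j=0}^M\Gamma(s+N_j)=s(s+1)\cdots(s+N-1)\prod_{j=1}^M\Gamma(s+N_j).
\end{equation}
By a formula of Kuijlaars and Zhang, the eigenvalues of $\log(Y_M^*Y_M)$ have the correlation kernel
\begin{equation}\label{kernel}
K_{M,N}(x,y)=\int_{c-i\infty}^{c+i\infty}\frac{ds}{2\pi i}\oint_\Sigma\frac{dt}{2\pi i}\,\frac{e^{xt-ys}}{s-t}\,\frac{G(s)}{G(t)},
\end{equation}
where $c=\frac12-N$ and $\Sigma$ is a positively oriented simple closed contour around $0,-1,\dots,1-N$ that does not meet the line. This is \cite[Proposition 5.1]{KZ14} in logarithmic variables, with $s,t$ shifted by $N-1$ and the conjugating factor $e^{(N-1)(x-y)}$ removed. It is the only result about random matrices that we use.

With $M$ and the $v_j$ fixed, the Airy limit is due to Liu, Wang and Zhang \cite{LWZ16}. For a single factor, El Karoui \cite{EK03} allowed the aspect ratio to diverge. For square factors of fixed size, Gaussian fluctuations as $M\to\infty$ were found by Akemann, Burda and Kieburg \cite{ABK14}. The transition between the regimes was established for square factors by Liu, Wang and Wang \cite{LWW23}, and found independently in the physics literature \cite{ABK19,ABK20}. For rectangular factors, the relevant parameter is the depth-to-width ratio (DWR)
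\begin{equation}
\Delta_{M,N}=\sum_{j=0}^M\frac1{N_j}
\end{equation}
of \cite{LWW23}, and there are three cases.
\begin{itemize}
\item If $\Delta_{M,N}\to\infty$, the edge fluctuations are Gaussian (Gu \cite{Gu25}).
\item If $\Delta_{M,N}\to\gamma\in(0,\infty)$ and $N\to\infty$, a critical kernel appears \cite{LWW23}.
\item If $\Delta_{M,N}\to0$, the limit is the Airy kernel (Gu \cite{Gu25}).
\end{itemize}
More recently, Liu and Zou \cite{LZ26} developed a high-moment method for square real factors with $M=o(N)$, and they also discuss complex factors. Their main theorem concerns convergence in distribution of the largest singular values, whereas the statements below concern locally uniform convergence of correlation functions.

The purpose of this paper is to give a simpler proof of the two theorems of \cite{Gu25}.

\subsection{Main results}

The $n$-point correlation function of the eigenvalues of $\log(Y_M^*Y_M)$ is
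\begin{equation}\label{corr}
R^{(n)}_{M,N}(x_1,\dots,x_n)=\det\big[K_{M,N}(x_i,x_j)\big]_{i,j=1}^n .
\end{equation}
Limits are taken with $n$ fixed, along an arbitrary sequence of parameters $(M,N,v_1,\dots,v_M)$ satisfying the stated hypothesis. In particular the $v_j$ may vary and need not be bounded. We write $\psi=\Gamma'/\Gamma$.

\begin{theorem}[Normality]\label{thmG}
Fix an integer $k\ge1$, and assume that $N\ge k$ and $\Delta_{M,N}\to\infty$. Put
\begin{equation}
\mu_{M,N}(k)=\sum_{j=0}^M\psi(N_j+1-k),\qquad
\rho_{M,N}(k)=\Big(\sum_{j=0}^M\psi'(N_j+1-k)\Big)^{1/2},
\end{equation}
and $x_i=\mu_{M,N}(k)+\rho_{M,N}(k)\,\xi_i$. Then, uniformly for $\xi_1,\dots,\xi_n$ in compact subsets of $\mathbb R$,
\begin{equation}
\rho_{M,N}(k)^n\,R^{(n)}_{M,N}(x_1,\dots,x_n)\longrightarrow
\begin{cases}
\frac1{\sqrt{2\pi}}e^{-\xi_1^2/2},&n=1,\\
0,&n>1.
\end{cases}
\end{equation}
\end{theorem}

The function $z\mapsto\sum_{j=0}^M z/(N_j+z)$ increases from $0$ to $M+1$ on $(0,\infty)$. So there is exactly one $z_0>0$ with
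\begin{equation}\label{defz}
\sum_{j=0}^M\frac1{N_j+z_0}=\frac1{z_0}.
\end{equation}
Define
\begin{equation}\label{defrho}
\lambda_M=\frac1{z_0}\prod_{j=0}^M(N_j+z_0),\qquad
\rho_{M,N}=2^{1/3}\Big(\frac1{z_0^2}-\sum_{j=0}^M\frac1{(N_j+z_0)^2}\Big)^{-1/3},
\end{equation}
and let $K_{\Ai}(\xi,\eta)=\int_0^\infty\Ai(\xi+r)\Ai(\eta+r)\,dr$ be the Airy kernel.

\begin{theorem}[GUE edge statistics]\label{thmA}
Assume that $\Delta_{M,N}\to0$, and put $x_i=\log\lambda_M+\xi_i/\rho_{M,N}$. Then, uniformly for $\xi_1,\dots,\xi_n$ in compact subsets of $\mathbb R$,
\begin{equation}
\rho_{M,N}^{-n}\,R^{(n)}_{M,N}(x_1,\dots,x_n)\longrightarrow\det\big[K_{\Ai}(\xi_i,\xi_j)\big]_{i,j=1}^n .
\end{equation}
\end{theorem}

\begin{remark}
These are Theorems 1.1 and 1.2 of \cite{Gu25}. The condition $N\ge k$ is needed to define the constants, and $N$ may stay bounded in Theorem \ref{thmG}. We have corrected two misprints. The first is an $n$ in place of $N$ in $\rho_{M,N}(k)$. The second is the prefactor of $\rho_{M,N}$, printed there as $2^{-1/3}$. With that value the limiting kernel would be $2^{2/3}K_{\Ai}(2^{2/3}\xi,2^{2/3}\eta)$. The value $2^{1/3}$ is the one required by the proof in \cite{Gu25}, and it agrees with \cite[Theorem 1.3]{LWW23}.
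\end{remark}

The proofs in \cite{LWW23,Gu25} cut the contours into local and global parts at an intermediate scale and estimate the parts separately. For Theorem \ref{thmA}, the $t$-contour of \cite{Gu25} has nine pieces, and some of its vertices are defined implicitly through the phase function. Our proofs need no intermediate scale and no implicit vertices.

For Theorem \ref{thmG} we remove the $t$-contour by taking residues. A single lower bound for $\psi'$ then controls both the remaining integral and the sum of residues. For square factors the residue form of the kernel appears in \cite[(II.8)]{ABK20}, and the Gaussian approximation of a product of gamma functions is the mechanism of \cite{ABK14}. What we add is a bound that is uniform in all the dimensions.

For Theorem \ref{thmA} we use the same double critical point as \cite{LWZ16,LWW23,Gu25}. As in \cite{Gu25}, the $t$-contour is closed by horizontal and vertical segments. The simplification comes from the choice of the five vertices in \eqref{pentagon}. With this choice the slanted sides are handled by convexity, the horizontal sides by $\Gamma(t+1)=t\Gamma(t)$, and the vertical side by a cancellation in Euler's product. Asymptotics of $G$ in the left half-plane are never needed.

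\section{Proofs of Theorems \ref{thmG} and \ref{thmA}}

We use three standard facts \cite[5.15.1, 5.8.3, 5.11.2]{NIST}:
\begin{align}
\psi'(u)&=\sum_{b=0}^\infty\frac1{(u+b)^2} &&(\Re u>0),\label{trigamma}\\
|\Gamma(a+i\omega)|^2&=\Gamma(a)^2\prod_{b=0}^\infty\Big(1+\frac{\omega^2}{(a+b)^2}\Big)^{-1} &&(a>0,\ \omega\in\mathbb R),\label{euler}\\
\psi(u)&=\log u+O(1/|u|) &&(\Re u\ge0,\ |u|\ge1).\label{digamma}
\end{align}
Comparing \eqref{trigamma} with an integral gives $1/a\le\psi'(a)\le2/a$ for $a\ge1$.

By \eqref{defG}, the only poles of $1/G$ are simple poles at $0,-1,\dots,1-N$. Hence
\begin{equation}\label{residues}
K_{M,N}(x,y)=\sum_{m=0}^{N-1}\frac{e^{-mx}}{G'(-m)}\int_{c-i\infty}^{c+i\infty}\frac{G(s)}{s+m}\,e^{-ys}\,\frac{ds}{2\pi i}.
\end{equation}
Each $G(s)/(s+m)$ is analytic for $\Re s>-N$ and decays exponentially in vertical strips \cite[5.11.9]{NIST}. So \eqref{residues} holds for every $c>-N$. The same is then true of \eqref{kernel}, provided that $\Sigma$ does not meet the line, as was noted in \cite{LWZ16}. Finally, multiplying the kernel by $e^{a(x-y)}$ does not change \eqref{corr}, so it suffices to find the limit of a kernel conjugated in this way.

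\subsection{Proof of Theorem \ref{thmG}}

\begin{proof}[Proof of Theorem \ref{thmG}]
Write $\mu=\mu_{M,N}(k)$, $\rho=\rho_{M,N}(k)$ and $a_j=N_j+1-k$. Then $a_j\ge a_0\ge1$ and $\rho^2\ge\Delta_{M,N}\to\infty$. For $\Re u>-a_0$ put
\begin{equation}
F(u)=\sum_{j=0}^M\big(\log\Gamma(a_j+u)-\log\Gamma(a_j)-u\psi(a_j)\big),
\end{equation}
so that $F(0)=F'(0)=0$ and $F''(0)=\rho^2$.

\medskip
\textbf{Step 1: Decomposition into residues.}
Let $P=\prod_j\Gamma(a_j)$. For $0\le m\le N-1$ write $l=k-1-m$, and note that $l>-a_0$. We have
\[
G(1-k+u)=\frac{P\,e^{F(u)+\mu u}}{\Gamma(1-k+u)},\qquad G'(-m)=(-1)^m m!\,P\,e^{F(l)+\mu l}.
\]
Taking $c=1-k$ and $s=1-k+i\omega/\rho$ in \eqref{residues} gives
\begin{equation}\label{sum}
\rho\,e^{(k-1)\rho(\xi-\eta)}K_{M,N}(\mu+\rho\xi,\mu+\rho\eta)
=\sum_{m=0}^{N-1}\frac{(-1)^m}{m!}\,e^{\rho\xi l-F(l)}\,I_l(\eta),
\end{equation}
where
\begin{equation}\label{defI}
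I_l(\eta)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{F(i\omega/\rho)-i\eta\omega}}{(i\omega/\rho-l)\,\Gamma(1-k+i\omega/\rho)}\,d\omega .
\end{equation}
The following lemma is proved below.

\begin{lemma}\label{lemF}
Let $h(\omega)=\omega^2/(4+4|\omega|)$. Then $\Re F(i\omega)\le-\rho^2h(\omega)$ for all real $\omega$, and $F(\omega)\ge\rho^2h(\omega)$ for all $\omega>-a_0$.
\end{lemma}

\textbf{Step 2: Asymptotics of the term $l=0$.}
The entire function
\[
\frac1{u\,\Gamma(1-k+u)}=\frac{(u-1)\cdots(u-k+1)}{\Gamma(1+u)}
\]
equals $(-1)^{k-1}(k-1)!$ at $u=0$. On the imaginary axis it is bounded by $C_ke^{2|u|}$, since $|\Gamma(1+i\omega)|^2=\pi\omega/\sinh\pi\omega$. On that axis we also have $|u-l|\ge|u|$. If $\rho\ge16$, then $\rho^2h(\omega/\rho)\ge h(\omega)$, and Lemma \ref{lemF} bounds the integrand in \eqref{defI} by the integrable function
\begin{equation}\label{domG}
C_k\,e^{|\omega|/8-h(\omega)}
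\end{equation}
for every $l$ and $\eta$. By \eqref{trigamma} and $a_j\ge1$, we have $|F'''|\le2\rho^2$ on the imaginary axis. Therefore $F(i\omega/\rho)=-\omega^2/2+O(|\omega|^3/\rho)$. By dominated convergence, the term $m=k-1$ of \eqref{sum} tends to
\[
\frac1{2\pi}\int_{\mathbb R}e^{-\omega^2/2-i\eta\omega}\,d\omega=\frac1{\sqrt{2\pi}}e^{-\eta^2/2},
\]
uniformly in $\eta\in\mathbb R$.

\medskip
\textbf{Step 3: The other terms.}
By \eqref{domG}, the $I_l(\eta)$ are uniformly bounded. Lemma \ref{lemF} gives $F(l)\ge\rho^2|l|/8$, since $l$ is an integer. So the terms with $l\ne0$ contribute at most a constant times
\[
\sum_{l\in\mathbb Z\setminus\{0\}}e^{-|l|\rho(\rho/8-|\xi|)},
\]
which tends to $0$ uniformly for bounded $\xi$. Thus \eqref{sum} converges locally uniformly to $e^{-\eta^2/2}/\sqrt{2\pi}$. This limit does not depend on $\xi$, so the limiting determinant has equal rows and vanishes for $n>1$.
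\end{proof}

\begin{proof}[Proof of Lemma \ref{lemF}]
For real $\omega$,
\begin{equation}\label{second}
F''(|\omega|)=\sum_{j=0}^M\psi'(a_j+|\omega|)\ge\sum_{j=0}^M\frac1{a_j(1+|\omega|)}\ge\frac{\rho^2}{2(1+|\omega|)}.
\end{equation}
By \eqref{euler} and the inequality $\log(1+r)\ge r/(1+r)$,
\[
-\Re F(i\omega)=\frac12\sum_{j,b}\log\Big(1+\frac{\omega^2}{(a_j+b)^2}\Big)
\ge\frac12\sum_{j,b}\frac{\omega^2}{(a_j+b+|\omega|)^2}=\frac{\omega^2}2F''(|\omega|).
\]
Since $F''$ decreases on $(-a_0,\infty)$, Taylor's formula also gives $F(\omega)\ge\frac{\omega^2}2F''(|\omega|)$ for $\omega>-a_0$. Both claims now follow from \eqref{second}.
\end{proof}

\subsection{Proof of Theorem \ref{thmA}}

\begin{proof}[Proof of Theorem \ref{thmA}]
Write $z=z_0$, $\rho=\rho_{M,N}$, $\lambda=\lambda_M$, and set
\[
p_j=\frac z{N_j+z},\qquad q=1-p_0,\qquad S=\sum_{j=0}^Mp_j(1-p_j),\qquad L=\frac z\rho .
\]
Then \eqref{defz} and \eqref{defrho} say that $\sum_jp_j=1$ and $\rho^3S=2z^2$. As $p_0$ is the largest $p_j$, we have $p_0^2\le\sum_jp_j^2\le p_0$, and so $q\le S\le2q$. Both $1/z$ and $1/N$ are at most $\Delta_{M,N}$. Hence $z\to\infty$ and
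\begin{equation}\label{large}
L^3=\frac{zS}2\ge\frac{zq}2=\frac1{2(1/z+1/N)}\ge\frac1{4\Delta_{M,N}}\to\infty,
\qquad \rho q\ge\frac{\rho S}2=L^2 .
\end{equation}

\textbf{Step 1: Contours.}
Let $N_*=\min_{1\le j\le M}N_j$. In \eqref{kernel} take $c=z+\rho$, and let $\Sigma$ be the pentagon (Figure \ref{fig}) with vertices
\begin{equation}\label{pentagon}
z,\qquad iz,\qquad \tfrac12-N_*+iz,\qquad \tfrac12-N_*-iz,\qquad -iz .
\end{equation}
Put $H(t)=\lambda^{z-t}G(t)/G(z)$. The substitution $s=z+\rho\sigma$, $t=z+\rho\tau$ gives
\begin{equation}\label{scaled}
\frac{e^{L(\eta-\xi)}}\rho K_{M,N}\Big(\log\lambda+\frac\xi\rho,\log\lambda+\frac\eta\rho\Big)
=\int_{1-i\infty}^{1+i\infty}\frac{d\sigma}{2\pi i}\oint_{(\Sigma-z)/\rho}\frac{d\tau}{2\pi i}\,
\frac{e^{\xi\tau-\eta\sigma}}{\sigma-\tau}\,\frac{H(z+\rho\sigma)}{H(z+\rho\tau)} .
\end{equation}
On these contours $\Re\tau\le0$ and $|\sigma-\tau|\ge1$.

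\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9,>=stealth]
\draw[gray] (-5.4,0)--(3.6,0);
\draw[thick] (1.5,0)--(0,1.5)--(-4.5,1.5)--(-4.5,-1.5)--(0,-1.5)--cycle;
\draw[thick,->] (-2,1.5)--(-2.3,1.5);
\draw[thick,->] (2.1,-2)--(2.1,2);
\foreach \a in {0,-0.5,-1,-1.5,-2,-2.5,-3} \fill (\a,0) circle (1.5pt);
\node[below] at (0,0) {$0$};
\node[below] at (-3,0) {$1-N$};
\node[below] at (1.6,0) {$z$};
\node[below right] at (2.1,0) {$z+\rho$};
\node[above] at (0,1.5) {$iz$};
\node[above] at (-4.5,1.5) {$\frac12-N_*+iz$};
\node[below] at (-2.2,1.45) {$\Sigma$};
\end{tikzpicture}
\caption{The pentagon $\Sigma$, the $s$-line and the poles of $1/G$.}
\label{fig}
\end{figure}

\textbf{Step 2: Local asymptotics.}
Using principal logarithms, define
\begin{equation}
g(t)=\sum_{j=0}^M\log(t+N_j)-\log t-\log\lambda .
\end{equation}
Then $g(z)=0$ and $H(z)=1$. On the set $\Omega=\{\Re t\ge0,\ |t|\ge z/2\}$ we have $|t+N_j|\ge\max(z/2,N_j)\ge(z+N_j)/3$. By \eqref{defz}, this gives $|t|^{-1}+\sum_j|t+N_j|^{-1}\le5/z$. So \eqref{digamma} yields, with an absolute implied constant,
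\begin{equation}\label{logder}
\frac{H'(t)}{H(t)}=g(t)+O(1/z),\qquad |g'(t)|\le\frac5z\qquad(t\in\Omega).
\end{equation}
Since $\sum_jp_j=1$ and $p_jN_j=(1-p_j)z$,
\begin{equation}\label{gprime}
g'(t)=\sum_{j=0}^M\Big(\frac1{t+N_j}-\frac{p_j}t\Big)=\sum_{j=0}^M(1-p_j)\frac{t-z}{t(t+N_j)} .
\end{equation}
For bounded $\tau$ it follows that
\[
\rho^2g'(z+\rho\tau)=\frac{2\tau}S\sum_{j=0}^M\frac{p_j(1-p_j)}{(1+\tau/L)(1+p_j\tau/L)}=2\tau+O(1/L).
\]
Integrating twice in $\tau$ and using \eqref{logder}, we obtain
\begin{equation}\label{local}
\rho\,g(z+\rho\tau)\to\tau^2,\qquad H(z+\rho\tau)\to e^{\tau^3/3},
\end{equation}
locally uniformly in $\tau\in\mathbb C$.

\medskip
\textbf{Step 3: Global bounds and passage to the limit.}
The following lemma is proved below.

\begin{lemma}\label{lemH}
For each $A\ge1$ there is a constant $C$ such that, whenever $\Delta_{M,N}$ is small enough,
\[
|H(z+\rho\sigma)|\le Ce^{-|\Im\sigma|}\quad(\Re\sigma=1),\qquad
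|H(z+\rho\tau)|^{-1}\le Ce^{A\Re\tau}\quad(z+\rho\tau\in\Sigma).
\]
\end{lemma}

Let $|\xi|,|\eta|\le A-1$. By the lemma, the integrand in \eqref{scaled} is at most a constant times $e^{-|\Im\sigma|+\Re\tau}$. The horizontal and vertical sides of the rescaled pentagon lie in $\Re\tau\le-L$, and the vertical side has length $2L$. These three sides therefore contribute $O(Le^{-L})$. The two slanted sides increase to the contour $\gamma$ formed by two rays, running from $e^{-3\pi i/4}\infty$ through $0$ to $e^{3\pi i/4}\infty$. On $\gamma$ we have $\Re\tau=-|\tau|/\sqrt2$. By \eqref{local} and dominated convergence, \eqref{scaled} tends to
\[
\int_{1-i\infty}^{1+i\infty}\frac{d\sigma}{2\pi i}\int_\gamma\frac{d\tau}{2\pi i}\,
\frac{e^{\sigma^3/3-\eta\sigma}}{e^{\tau^3/3-\xi\tau}}\,\frac1{\sigma-\tau}=K_{\Ai}(\xi,\eta).
\]
The equality follows from $(\sigma-\tau)^{-1}=\int_0^\infty e^{-r(\sigma-\tau)}dr$ and the contour integral for $\Ai$. The convergence is uniform for $|\xi|,|\eta|\le A-1$, because both the pointwise convergence of the integrand and the dominating function are uniform there. Taking determinants proves the theorem.
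\end{proof}

\begin{proof}[Proof of Lemma \ref{lemH}]
As $H(\bar t)=\overline{H(t)}$, we work in the upper half-plane. By \eqref{large} we may take $L$ large in terms of $A$. The constant $C$ depends only on $A$ and may change from line to line.

\medskip
\emph{The $s$-line.}
If $\zeta=s-z$ has positive real part, then so does
\[
\frac{s(s+N_j)}{s-z}=\zeta+2z+N_j+\frac{z(z+N_j)}\zeta ,
\]
and hence $\Re g'(s)>0$ by \eqref{gprime}. For $s=z+\rho(1+i\omega)$, \eqref{logder} gives
\[
-\frac d{d\omega}\log|H(s)|=\rho\,\Im g(s)+O(1/L).
\]
The term $\rho\,\Im g(s)$ increases with $\omega$, because its derivative is $\rho^2\Re g'(s)$. By \eqref{local}, its value at $\omega=1$ tends to $\Im\big((1+i)^2\big)=2$. So $\frac d{d\omega}\log|H(s)|\le-1$ for all $\omega\ge1$. Together with \eqref{local} for $0\le\omega\le1$, this is the first bound.

\medskip
\emph{The slanted side.}
Let $t=z+\rho re^{3\pi i/4}$ with $0\le r\le\sqrt2L$. Then $t\in\Omega$ and $|t|\le z$. Since $\Re t\ge0$ and $(1-p_j)^2=(\sum_{l\ne j}p_l)^2\ge\sum_{l\ne j}p_l^2$,
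\[
\frac{|t|^2}{|t+N_j|^2}\le\frac{z^2}{z^2+N_j^2}=\frac{p_j^2}{p_j^2+(1-p_j)^2}\le\frac{p_j^2}{\sum_lp_l^2}.
\]
Summing over $j$ shows that
\[
\Im g'(t)=\frac{\Im t}{|t|^2}\Big(1-\sum_{j=0}^M\frac{|t|^2}{|t+N_j|^2}\Big)\ge0 .
\]
We can now argue as on the $s$-line. By \eqref{logder},
\[
\frac d{dr}\log|H(t)|=\rho\,\Re\big(e^{3\pi i/4}g(t)\big)+O(1/L).
\]
The first term on the right has $r$-derivative $\rho^2\Im g'(t)\ge0$. By \eqref{local}, its value at $r=2A$ tends to $2\sqrt2A^2>A$. So $\frac d{dr}\log|H(t)|\ge A$ for $r\ge2A$. Together with \eqref{local} for $r\le2A$, this gives
\[
|H(t)|^{-1}\le Ce^{-Ar}\le Ce^{A\Re\tau}.
\]
In particular $|H(iz)|^{-1}\le Ce^{-AL}$.

\medskip
\emph{The horizontal side.}
Let $t=-w+iz$ with $0\le w\le N_*-\frac12$. For $j\ge1$ we have $0<N_j-w\le N_j$. We also have $p_j\le\frac12$, since $p_j\le p_0$. Hence
\[
\frac{|t+N_j|^2}{(z+N_j)^2}\le p_j^2+(1-p_j)^2\le1-p_j\le e^{-p_j}.
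\]
As $|t|\ge z$, the functional equation of the gamma function gives
\[
\Big|\frac{H(t+1)}{H(t)}\Big|=\frac{|1+N/t|}{1+N/z}\prod_{j=1}^M\frac{|t+N_j|}{z+N_j}\le e^{-q/2}.
\]
Applying this $\lceil w\rceil$ times, we get $|H(t)|^{-1}\le e^{-qw/2}|H(u+iz)|^{-1}$ for some $u\in[0,1]$. The path $z\to iz\to1+iz$ lies in $\Omega$ and has length $O(z)$. By \eqref{logder} and $g(z)=0$, the ratio $H'/H$ is bounded on it. Thus $|H(u+iz)|^{-1}\le C|H(iz)|^{-1}$. Finally $q/2\ge A/\rho$ by \eqref{large}, so
\[
|H(t)|^{-1}\le Ce^{-Aw/\rho-AL}=Ce^{A\Re\tau}.
\]

\emph{The vertical side.}
Let $t=\frac12-N_*+i\omega$ with $0\le\omega\le z$, and consider the second expression in \eqref{defG}. Its linear factors satisfy
\[
|t+m|^2=(b+\tfrac12)^2+\omega^2,\qquad b=N_*-1-m\ge0 .
\]
One of its gamma factors is $\Gamma(t+N_*)=\Gamma(\frac12+i\omega)$. Up to a constant, each $|t+m|^2$ cancels a different factor of the product \eqref{euler} for $|\Gamma(\frac12+i\omega)|^2$. The uncancelled factors decrease with $\omega$, and so do the moduli of the other gamma functions, again by \eqref{euler}. Hence $|H(t)|^{-1}$ is largest at the corner $\omega=z$, where the bound has just been proved. Since $\Re\tau$ is constant on this side, the bound holds on all of it.
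\end{proof}

\end{document}
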